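\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\Q{\mathbb Q}
\def\one{\mathds 1}\def\cK{\mathcal K}\def\cU{\mathcal U}\def\cZ{\mathcal Z}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cS{\mathcal S}\def\cN{\mathcal N}
\def\la{\langle}\def\ra{\rangle}

\title[Efficiency for Hawkes processes with inhibition]{Semiparametric efficiency for Hawkes processes with inhibition: the optimal variance depends on the smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well smooth functionals of a nonparametric multivariate ReLU Hawkes process can be estimated when inhibition drives the intensity to zero. Under nondegeneracy conditions there are two regimes. The background rate and the nonzero edge weights of an inhibited component are estimated at rate $\sqrt T$, as accurately as if its intensity were known up to a scalar. Other functionals, such as the weight of an absent edge, are estimated at rate $\sqrt{T\log T}$. For these, one-dimensional submodels give a convolution bound $2W$, and we prove that this bound is not sharp: over $\beta$-H\"older interaction functions, $\beta>1$, the exact local minimax variance is $(2+1/\beta)W$. An explicit weighted least squares estimator attains it. No estimator is efficient for two values of $\beta$ and, for every prior, the Bernstein--von Mises property with the classical variance can hold only on a meagre set of parameters.
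\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Hawkes processes with inhibition}

Let $N=(N^1,\dots,N^K)$ be a point process on $\R$ with types in $[K]=\{1,\dots,K\}$. It is a ReLU Hawkes process with memory $A$ if its intensities are
\begin{equation}\label{model}
\lambda^k_t(f)=\Big(\nu_k+\sum_{l=1}^K\int_{t-A}^{t-}h_{l,k}(t-s)\,dN^l_s\Big)_+ ,\qquad k\in[K].
\end{equation}
The parameter $f=(\nu,h)$ consists of the background rates $\nu_k>0$ and the interaction functions $h_{l,k}:[0,A]\to\R$. Nonnegative interaction functions give the linear process of \cite{Hawkes}. Negative values describe inhibition, such as the refractory period of a neuron. Often the quantities of interest are real functionals of $f$, notably $\nu_k$ and the edge weights $\rho_{l,k}=\int h_{l,k}$.

Stability and renewal properties of \eqref{model} are studied in \cite{BM,Costa}. Nonparametric estimation of linear processes is treated in \cite{Hansen,DRR}. Posterior contraction for nonlinear processes is proved in \cite{SRR}, where the ReLU link requires an extra integrability condition on the inverse intensity. Likelihood methods for \eqref{model} are developed in \cite{BMS,BDS,MJ}, where their distributional behaviour under inhibition is assessed by simulation. The parametric $\sqrt T$-theory of \cite{DK} needs a link that is smooth and positive wherever it is evaluated.

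Semiparametric efficiency was recently studied by Duverger and Rousseau \cite{DR}. At a linear process they prove a convolution theorem and a Bernstein--von Mises (BvM) theorem, both at rate $\sqrt T$. They leave open the efficiency theory of the ReLU model at a process with inhibition, and suggest that their strategy should extend to it \cite[Sections 2.2 and 5]{DR}. This is the question addressed here.

\subsection{Our contribution}

The answer differs from the linear theory in the rate, in the form of the bound, and in whether the classical bound can be reached. The times at which an inhibited intensity lies in $[u,2u]$ carry about the same Fisher information for every small $u$. The total information therefore diverges logarithmically, with a coefficient $I_k$ that we call the \emph{boundary information}. It vanishes only in the direction that rescales the intensity. Under the assumptions of Section \ref{sec:ass}, and for $\beta$-H\"older interaction functions with $\beta>1$, we prove the following.

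\begin{enumerate}
\item Functionals that are sensitive to such a rescaling are estimable at rate $\sqrt T$. If component $k$ is inhibited and has mean intensity $\mu_k$, the optimal variances for $\nu_k$ and for $\rho_{l,k}\neq0$ are $\nu_k^2/\mu_k$ and $\rho_{l,k}^2/\mu_k$.
\item The other functionals of the inhibited components are estimable at rate $\sqrt{T\log T}$. One-dimensional submodels give the variance bound $2W$, with $W$ defined in \eqref{W}. The exact local minimax variance is
\[
\Big(2+\frac1\beta\Big)W .
\]
\item One explicit estimator attains the bound in both regimes, and comes with a variance estimator that does not need to know the regime.
\item In the second regime, an estimator that is efficient for one smoothness is not even rate optimal for any lower smoothness. The BvM property with variance $2W$ fails at generic parameters, whatever the prior.
\end{enumerate}

The constant has a simple explanation. In a one-dimensional submodel all intensity levels between $T^{-1/2}$ and $1$ are informative, which gives information $\frac12 I_kT\log T$. In the nonparametric model, the places where the intensity vanishes are known only to precision $T^{-\beta/(2\beta+1)}$. The levels below this are lost, and $\frac12$ becomes $\beta/(2\beta+1)$. The main step is to prove that they are lost for every procedure. We do so through a local asymptotic normality (LAN) expansion for \emph{mixtures} over sparse downward spikes (Theorem \ref{th:LAN}).

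The rate $\sqrt{n\log n}$ is classical in parametric models whose density vanishes linearly at an endpoint \cite{Woodroofe,IH}. When a Poisson intensity jumps at an unknown boundary, the \emph{rate} for linear functionals depends on the smoothness \cite{RS}; see \cite{RSH} for Bayesian inference in that model. Unattainable information bounds go back to \cite{RB}, where the cause is a lack of smoothness. Here the rate is unaffected, and the constant is affected at every finite smoothness. Bernoulli priors on bumps are used in \cite{RS}, second moments of mixtures in \cite{IS}, and cones of alternatives in \cite{vdV89}. Identifying a likelihood ratio by matching its second moment is the idea behind small subgraph conditioning \cite{Janson}. Our estimator adapts weighted least squares for additive intensities \cite{HM}, and its pilot uses isolated events, in the spirit of \cite{SRR}.

Section \ref{sec:eff} introduces the boundary information and the LAN expansions. The main results are in Section \ref{sec:main}, and Section \ref{sec:disc} discusses their scope. Sections \ref{sec:p2} to \ref{sec:tech} contain the proofs.

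\subsection{Setup and notations}

Let $\cZ=[K]\times[0,A]$ be the set of marked lags $z=(l,x)$, with Lebesgue measure on each copy of $[0,A]$. Let $H=\R\times L_2(\cZ)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. An element $g\in H$ has a constant part $\xi_g$ and a function part $g(z)$. We write $f_k=(\nu_k,h_k)\in H$, where $h_k(l,x)=h_{l,k}(x)$. The \emph{window} $\omega_t\subset\cZ$ is the set of pairs $(l,t-s)$ such that $s\in[t-A,t)$ is a point of $N^l$, and $n_t$ is its size. Put
\[
X_t(g)=\xi_g+\sum_{z\in\omega_t}g(z),\qquad\text{so that}\qquad \lambda_t^k(f)=X_t(f_k)_+ .
\]
Without the index $t$, the quantities $X(g)$, $n$ and $\lambda^k$ are functions of a configuration $\omega$. Bounded symmetric forms on $H$ are identified with operators, and $G(g)=G(g,g)$.

As in \cite{DR}, the parameter set $\mathcal F_R$ consists of the (bounded) $f$ such that the matrix $(\int h_{l,k}^+)$ has spectral radius less than one and $\nu_k>\|h_k^-\|_\infty$ for all $k$. We observe the stationary process on $[-A,T]$ and denote its law by $\P_f$. For simplicity $T$ is an integer.

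The true parameter $f^0\in\mathcal F_R$ has interaction functions in the H\"older space $C^\beta([0,A])$, with $\beta>1$. We write $\P_0=\P_{f^0}$, $\mu_k=\E_0\lambda^k$ and
\[
\alpha_\beta=\frac{\beta}{2\beta+1},\qquad \varepsilon_T=T^{-\alpha_\beta},\qquad \theta=(T\log T)^{-1/2},\qquad \bar n=\log^2T .
\]
For an arbitrary fixed $R_0>0$, the local parameter set is
\[
\cU_T^\beta=\Big\{f:\ \|f-f^0\|_\infty\le(\log T)^{-3},\ \max_{l,k}\|h_{l,k}-h^0_{l,k}\|_{C^\beta}\le R_0\Big\}.
\]
It is contained in $\mathcal F_R$ for large $T$. Every sequence $f_T\in\cU_T^\beta$ converges to $f^0$ in $C^1$, and in $C^2$ if $\beta>2$. The constants $c,C>0$, and those implicit in $\lesssim$, depend neither on $T$ nor on $f\in\cU^\beta_T$.

\section{Semiparametric information}\label{sec:eff}

\subsection{Assumptions}\label{sec:ass}

Let $\cD_k=\{z:h^0_k(z)<0\}$, and let $\cK=\{k:\cD_k\ne\emptyset\}$ be the set of inhibited components. A configuration $\{(l_i,x_i)\}$ with distinct lags in $[0,A]$ is \emph{feasible} if, starting from an empty history, each of its points is born at a positive intensity:
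\[
\nu^0_{l_i}+\sum_{j:\,x_j>x_i}h^0_{l_j,l_i}(x_j-x_i)>0\qquad\text{for all }i .
\]
Given $k$, a point $(l,x)$ is \emph{regular} if $0<x<A$ and $(h^0_{l,k})'(x)\neq0$. Let $\cS_k$ be the set of feasible configurations that contain a regular point and satisfy $X(f^0_k)=0$.

\begin{assumption}[I] The following holds for every $k\in\cK$.
\begin{enumerate}
\item[(I1)] Either (a) $(h^0_k)'>0$ on the closure of $\cD_k$; or (b) $\beta>2$, $\nu^0_k>3\|(h^0_k)^-\|_\infty$, and $(h^0_k)'$ and $(h^0_k)''$ have no common zero in the closure of $\cD_k$.
\item[(I2)] Every $z\in\cZ$ belongs to a configuration of $\cS_k$ that has two other regular points.
\item[(I3)] If $g\in H$ is of class $C^1$ and $X(g)=0$ on $\cS_k$, then $g\in\R f^0_k$.
\end{enumerate}
\end{assumption}

Condition (I1) says that inhibition has no flat part. Conditions (I2) and (I3) say that the surface on which component $k$ falls silent involves every lag and determines $f^0_k$ up to scale. All three are deterministic, and Section \ref{sec:ex} gives explicit sufficient conditions. They are void for a linear process.

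\begin{assumption}[F]
The real functional $\psi$ has a derivative $\dot\psi_f\in H^K$ such that, for $f,f'$ in a sup-norm neighbourhood of $f^0$,
\[
|\psi(f')-\psi(f)-\la\dot\psi_f,f'-f\ra|\lesssim\|f'-f\|_\infty^2,\qquad \|\dot\psi_{f'}-\dot\psi_f\|\lesssim\|f'-f\|_\infty .
\]
Moreover $a=(a_1,\dots,a_K):=\dot\psi_{f^0}$ is not zero.
\end{assumption}

Assumptions (I) and (F) are in force throughout.

\subsection{The boundary information}

For $k\notin\cK$, the Fisher information $\Gamma_k(g)=\E_0[X(g)^2/\lambda^k]$ is equivalent to $\|g\|^2$, as in \cite[Lemma 2.1]{DR}; see \eqref{bounded} and \eqref{coer}. For $k\in\cK$ its role is played by the following form.

\begin{proposition}\label{prop:I}
Let $k\in\cK$. For all $g,g'\in H$ the limit
\[
I_k(g,g')=\lim_{u\downarrow0}\frac1u\,\E_0\big[X(g)X(g')\one\{0<\lambda^k\le u\}\big]
\]
exists, and $I_k(g)$ is equivalent to the squared distance from $g$ to the line $\R f^0_k$. Moreover
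\[
\E_0\big[X(g)^2\one\{\lambda^k>\delta\}/\lambda^k\big]=(I_k(g)+o(1))\log(1/\delta)\qquad\text{as }\delta\downarrow0 .
\]
\end{proposition}

Thus the LAN norm of \cite{DR} is infinite in every direction except $f_k^0$. Define
\begin{equation}\label{V}
V=\sum_{k\notin\cK}\la a_k,\Gamma_k^{-1}a_k\ra+\sum_{k\in\cK}\frac{\la a_k,f^0_k\ra^2}{\mu_k}.
\end{equation}
We say that $\psi$ is \emph{slow} at $f^0$ if $V>0$, and \emph{fast} if $V=0$. For $k\in\cK$, the ratio $\rho_{l,k}/\nu_k$ is always fast, and $\rho_{l,k}$ is fast exactly when $\rho^0_{l,k}=0$.

Let $\cC$ be the space of $\gamma\in H^K$ with zero constant parts, continuous function parts, and $\gamma_k=0$ for $k\notin\cK$. Let $\cC_+$ be its cone of nonnegative elements, and put $I(\gamma,\gamma')=\sum_{k\in\cK}I_k(\gamma_k,\gamma_k')$. If $\psi$ is fast, Proposition \ref{prop:I} gives $g^*\in H^K$ with $I(g^*,\cdot)=\la a,\cdot\ra$ and $g^*_k=0$ for $k\notin\cK$. By subtracting multiples of $f^0_k$, we take $g^*$ with zero constant parts. It then lies in the closure of $\cC$, and
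\begin{equation}\label{W}
W:=I(g^*)=\sup_{\phi\in\cC\setminus\{0\}}\frac{\la a,\phi\ra^2}{I(\phi)}\in(0,\infty).
\end{equation}

\subsection{LAN expansions}\label{sec:LAN}

We compare two ways of moving $f^0$ by an amount of order $\theta$. One is along a line. The other uses rare spikes that are much higher than $\theta$ and individually undetectable.

Fix $\alpha\in(\alpha_\beta,1/2)$, and put $u_T=T^{-\alpha}$ and $J=\lceil T^{1/(2\beta+1)}\rceil$. Let $b\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}b(\cdot-j)=1$. For $i=(k,l,j)\in\cK\times[K]\times\{0,\dots,J\}$, let $b_i\in H$ have constant part zero, equal $b(Jx/A-j)$ on $\{l\}\times[0,A]$, and vanish elsewhere. We write $i\sim k$ if the first coordinate of $i$ is $k$. Given $\gamma\in\cC_+$, let $\Pi^\alpha_\gamma$ be the law of the parameter
\[
f_k=f^0_k-u_T\sum_{i\sim k}B_ib_i,\qquad B_i\ \text{independent Bernoulli}(p_i),\qquad p_i=\frac{\theta}{u_T}\gamma_k(l,Aj/J).
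\]
Since $u_TJ^\beta\to0$, this prior is carried by $\cU_T^\beta$ for large $T$. Let $\Q^\alpha_\gamma=\int\P_f\,d\Pi^\alpha_\gamma(f)$.

\begin{theorem}\label{th:LAN}
There are statistics $\Delta_T^\alpha(\gamma)$, for $\alpha\in(\alpha_\beta,1/2]$ and $\gamma\in\cC$, that are linear in $\gamma$ and converge jointly under $\P_0$ to centred Gaussian variables $\Delta^\alpha(\gamma)$ with covariances $(\alpha\wedge\alpha')I(\gamma,\gamma')$. They satisfy the following.
\begin{enumerate}
\item[(i)] For $\phi\in\cC$,\quad $\displaystyle\log\frac{d\P_{f^0+\theta\phi}}{d\P_0}=\Delta_T^{1/2}(\phi)-\frac14I(\phi)+o_{\P_0}(1)$.
\item[(ii)] For $\alpha<1/2$ and $\gamma\in\cC_+$,\quad $\displaystyle\log\frac{d\Q^\alpha_\gamma}{d\P_0}=-\Delta_T^{\alpha}(\gamma)-\frac\alpha2I(\gamma)+o_{\P_0}(1)$.
\item[(iii)] Under $\Pi_\gamma^\alpha$, $\theta^{-1}(\psi(f)-\psi(f^0))\to-\la a,\gamma\ra$ in probability.
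\end{enumerate}
\end{theorem}

By (i), the classical convolution bound for a fast functional is $2W$. By (ii) and (iii), the mixture moves $\psi$ as much as the line in direction $-\gamma$ does, but its information is only $\alpha I(\gamma)$ instead of $I(\gamma)/2$.

\section{Main results}\label{sec:main}

Define the rate and the variance
\[
(\kappa_T,V_\beta)=\begin{cases}(\sqrt T,\ V)&\text{if $\psi$ is slow},\\[2pt] \big(\sqrt{T\log T},\ (2+1/\beta)W\big)&\text{if $\psi$ is fast}.\end{cases}
\]

\subsection{An efficient estimator}

Let $T_0=\lfloor T/\log T\rfloor$ and $T'=T-2T_0$. Lemma \ref{lem:pilot} gives an explicit pilot estimator $\hat f$, computed from the data up to time $T_0$, whose sup-norm error is at most $\varepsilon_T\log^2T$ with probability tending to one. Put
\[
\delta=\varepsilon_T\log^5T,\qquad w^k_t=\frac{\one\{X_t(\hat f_k)>\delta,\ n_t\le\bar n\}}{X_t(\hat f_k)},\qquad \hat G_k(g,g')=\frac1{T'}\int_{2T_0}^Tw^k_tX_t(g)X_t(g')\,dt .
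\]
The weights discard the times at which the pilot cannot certify that the intensity is positive. Let $\mathbb S\subset H$ be the space of elements whose function part is a polynomial of degree at most $\lfloor\beta\rfloor$ on each of $\lceil\sqrt T\rceil$ equal bins of each copy of $[0,A]$. Let $\tilde f_k\in\mathbb S$ solve the linear system
\[
\hat G_k(\tilde f_k,g)=\frac1{T'}\int_{2T_0}^Tw_t^kX_t(g)\,dN^k_t\qquad\text{for all }g\in\mathbb S .
\]
With $\hat a=\dot\psi_{\hat f}$, define
\[
\hat\psi_T=\psi(\hat f)+\la\hat a,\tilde f-\hat f\ra,\qquad \hat v_T=\frac1{T'}\sum_{k=1}^K\sup_{g\in\mathbb S}\big\{2\la\hat a_k,g\ra-\hat G_k(g)\big\}.
\]
Arbitrary values are used if these expressions are undefined. The procedure depends on $\beta$, but not on $f^0$, $R_0$, $\cK$ or the regime.

\begin{theorem}\label{th:upper}
For every sequence $f_T\in\cU_T^\beta$, under $\P_{f_T}$,
\[
\kappa_T\big(\hat\psi_T-\psi(f_T)\big)\overset d\to\cN(0,V_\beta)\qquad\text{and}\qquad\kappa_T^2\hat v_T\overset{\P}\to V_\beta .
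\]
\end{theorem}

Wald intervals based on $\hat\psi_T$ and $\hat v_T$ therefore have the nominal asymptotic coverage, uniformly over $\cU_T^\beta$. If $k\in\cK$ and $h^0_{l,k}=0$, the Wald test of $\rho_{l,k}=0$ detects the alternatives in $\cU_T^\beta$ with $|\rho_{l,k}|\gg(T\log T)^{-1/2}$. This is below the threshold $T^{-1/2}$ of the linear model.

\subsection{Convolution and minimax theorem}

An estimator $\tilde\psi_T$ is \emph{$\beta$-regular} if $\kappa_T(\tilde\psi_T-\psi(f_T))$ has the same limit law under $\P_{f_T}$ for all sequences $f_T\in\cU^\beta_T$. It is \emph{$\beta$-efficient} if this law is $\cN(0,V_\beta)$. A \emph{loss} is a bounded, continuous, even function $\ell$ that is nondecreasing on $[0,\infty)$.

\begin{theorem}\label{th:lower}
The limit law of every $\beta$-regular estimator is the convolution of $\cN(0,V_\beta)$ with a probability measure. Moreover, for every loss $\ell$,
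\[
\lim_{T\to\infty}\ \inf_{\tilde\psi_T}\ \sup_{f\in\cU_T^\beta}\E_f\,\ell\big(\kappa_T(\tilde\psi_T-\psi(f))\big)=\int\ell\,d\cN(0,V_\beta),
\]
where the infimum is over all estimators.
\end{theorem}

For $k\in\cK$, the $k$-th term of \eqref{V} is the bound in the model where $f_k$ is known up to a scalar. So in the slow regime, not knowing the shape of $f_k$ costs nothing. In the fast regime the optimal variance depends on $\beta$ even when $f^0$ is infinitely smooth. For Lipschitz derivatives ($\beta=2$) it exceeds the classical bound by one quarter.

\subsection{Adaptation and the BvM property}

Let $\psi$ be fast. An estimator is \emph{classically efficient} if $\kappa_T(\tilde\psi_T-\psi(f_T))\overset d\to\cN(0,2W)$ under $\P_{f_T}$, for $f_T=f^0+\theta\phi$ and every smooth $\phi\in\cC$.

\begin{theorem}\label{th:adapt}
Let $\psi$ be fast. Suppose that $\tilde\psi_T$ is classically efficient, or that $h^0$ is of class $C^{\beta'}$ for some $\beta'>\beta$ and $\tilde\psi_T$ is $\beta'$-efficient. Then for every $x>0$,
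\[
\sup_{f\in\cU_T^\beta}\P_f\big(\kappa_T|\tilde\psi_T-\psi(f)|>x\big)\to1 .
\]
\end{theorem}

Consider now any prior on $f$, possibly depending on $T$. By analogy with \cite{DR}, say that it has the \emph{classical BvM property} at $f^0$ if the posterior law of $\kappa_T(\psi(f)-\tilde\psi_T)$ converges weakly to $\cN(0,2W)$ in $\P_0$-probability. Here $\tilde\psi_T$ is a classically efficient centring, which may depend on $f^0$.

\begin{corollary}\label{cor:bvm}
Let $\psi$ be continuous on $\mathcal F_R$. Let $\mathcal O$ be the set of parameters in $\mathcal F_R\cap(\R^K\times (C^\beta)^{K^2})$ at which (I) and (F) hold and $\psi$ is fast.
\begin{enumerate}
\item[(i)] For any estimator, the set of $f\in\mathcal O$ at which $\kappa_T(\tilde\psi_T-\psi(f))$ converges under $\P_f$ to a centred normal law with variance less than $(2+1/\beta)W(f)$ is meagre in $\R^K\times(C^\beta)^{K^2}$.
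\item[(ii)] For any prior, the set of $f\in\mathcal O$ at which the classical BvM property holds is meagre. If it holds at $f^0\in\mathcal O$, then the minimal coverage over $\cU^\beta_T$ of the equal-tailed credible interval of any fixed level tends to zero.
\end{enumerate}
\end{corollary}

A Gaussian limit with the optimal variance is available if the likelihood is replaced by the weighted least squares contrast. With a flat prior on $\mathbb S^K$, the resulting quasi-posterior of a linear functional is exactly $\cN(\hat\psi_T,\hat v_T)$, and Theorem \ref{th:upper} applies.

\subsection{Application to refractory networks}\label{sec:ex}

\begin{proposition}\label{prop:ex}
Suppose that $(h^0_{k,k})'>0$ on $[0,x_0]$ and $h^0_{k,k}(x_0)=0$ for some $x_0\in(0,A]$. Put $d=-h^0_{k,k}(0)$. Suppose also that $\nu^0_k\ge d+\|(h^0_k)^-\|_\infty$ and that, for $l\ne k$,
\[
h^0_{l,k}(0)<d,\qquad(2+\nu^0_k/d)\,\|(h^0_{k,l})^-\|_\infty<\nu^0_l .
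\]
Then (I2) and (I3) hold for $k$.
\end{proposition}

For example, consider a network in which each $h^0_{k,k}$ has a positive derivative on $[0,A]$ and rises from a value $-d_k\in[-\nu^0_k/2,0)$ to a nonnegative value. Let the cross-interactions be nonnegative, of arbitrary shape and possibly zero, with $h^0_{l,k}(0)<d_k$. Then (I) holds, however weak the inhibition. For $K=1$, the conditions $h'>0$, $-\nu/2<h(0)<0<h(A)$ and $\int h^+<1$ define a nonempty open set. With $\psi=\rho/\nu$ this set is contained in $\mathcal O$, so $\mathcal O$ itself is not meagre.

\section{Discussion}\label{sec:disc}

Assumption (I) does not cover all of $\mathcal F_R$. Piecewise constant inhibition violates (I1). If some lags are invisible on the silencing surface, $I_k$ may have a larger kernel or a nonclosed range, and we do not treat this case.

The boundary information dominates the ordinary information only by a factor $\log T$, and it is small when silencing is rare. In practice one should therefore use $\hat v_T$, which accounts for both, rather than a plug-in estimate of $V_\beta$.

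Corollary \ref{cor:bvm} rules out the classical BvM property as a general theorem in this model. It does not describe the actual limit of the posterior under random series priors. Whether such a posterior can have the limit $\cN(0,(2+1/\beta)W)$ with a correct centring remains open.

\section{Proofs of Section \ref{sec:eff}}\label{sec:p2}

The proofs rely on Lemmas \ref{lem:erg} to \ref{lem:margin}, which are proved independently in Section \ref{sec:tech}. We denote by $\pi_f$ the stationary law of the window and by $q_f$ its density.

\subsection{Proof of Proposition \ref{prop:I}}

We prove a version that is uniform over $\cU_T^\beta$, since it is needed for Theorem \ref{th:upper}. Fix $k\in\cK$ and write $\nu=\nu_k$ and $h=h_k$. We work in one of two settings. In the first, $f=f_T\in\cU_T^\beta$ and $T\to\infty$. In the second, $f=f^0$ and $\bar n$ is replaced by $\infty$. Define
\begin{align*}
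I_{f,u}(g,g')&=u^{-1}\E_f\big[X(g)X(g')\one\{0<X(f_k)\le u,\ n\le\bar n\}\big],\\
G_{f,\delta}(g,g')&=\E_f\big[X(g)X(g')\one\{X(f_k)>\delta,\ n\le\bar n\}/X(f_k)\big].
\end{align*}

\begin{lemma}\label{lem:strong}
The operators $I_{f,u}$ and $G_{f,\delta}/\log(1/\delta)$, for $\delta\le1/2$, are uniformly bounded. As $u,\delta\to0$ they converge strongly to an operator $I_k$ that depends only on $f^0$.
\end{lemma}

\begin{proof}
We have $X(g)^2\le(1+n)(\xi_g^2+\sum_{z\in\omega}g(z)^2)$, so Lemma \ref{lem:margin} gives $\|I_{f,u}\|\le C$. It is therefore enough to prove that $I_{f,u}\phi$ converges for continuous $\phi$.

Let $\eta>0$. Choose a finite union $\cD^\eta\subset\cD_k$ of disjoint closed intervals of regular points such that $\cD_k\setminus\cD^\eta$ has measure at most $\eta$. Consider the part of $I_{f,u}$ due to configurations with $n>1/\eta$ or with a point in $\cD_k\setminus\cD^\eta$. It is a nonnegative operator $P$ of norm at most $C$, and $\la\phi,P\phi\ra\lesssim\eta$ by Lemma \ref{lem:margin}. Hence $\|P\phi\|^2\le\|P\|\la\phi,P\phi\ra\lesssim\eta$. It remains to prove convergence of the other part for fixed $\eta$.

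That part is a finite sum of integrals over product sets $O_1\times\dots\times O_n$. Each $O_r$ is either an interval of $\cD^\eta$, in which case we call the coordinate active, or a set $(\{l\}\times[0,A])\setminus\cD_k$. By the proof of Lemma \ref{lem:margin}, for small $u$ only products with at least two active coordinates contribute in case (a), and at least four in case (b).

Expand $X(g)$ in $I_{f,u}(\phi,g)$. In the term containing $g(z_r)$, choose an active coordinate $j\neq r$ and replace the variable $x_j$ by $v=X(f_k)$. The term becomes $\int g(z_r)\Psi_{f,u}(z_{-j})\,dz_{-j}$, where
\[
\Psi_{f,u}(z_{-j})=\frac1{u\,n!}\int_0^u\frac{X(\phi)\,q_f}{|h'(z_j)|}\,dv .
\]
In the integrand, $z_j=(l_j,x_j)\in O_j$ solves $X(f_k)=v$, and the integrand is zero if there is no solution. The term containing $\xi_g$ is treated in the same way.

The functions $\Psi_{f,u}$ are uniformly bounded. Put $y=-\nu^0-\sum_{s\ne j}h^0(z_s)$. By $C^1$ convergence and Lemma \ref{lem:ins}(ii), $\Psi_{f,u}(z_{-j})$ converges to a limit depending only on $f^0$, provided that:
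\begin{itemize}
\item the lags in $z_{-j}$ are distinct and lie in $(0,A)$;
\item $y$ is not an endpoint of $h^0(O_j)$;
\item $y\neq h^0(l_j,x_s)$ for all $s\ne j$ such that $(l_j,x_s)\in O_j$.
\end{itemize}
Each condition fails only on a null set. For the second, $y$ is strictly monotone in any other active coordinate. For the third, in case (a) the difference $y-h^0(l_j,x_s)$ is strictly decreasing in any other active coordinate, including $s$ itself. In case (b) it is strictly monotone in an active coordinate other than $j$ and $s$. Dominated convergence now gives convergence of the coefficient of $g$ in $L_2$.

Finally, $\one\{x>\delta\}/x=\int_\delta^\infty u^{-2}\one\{\delta<x\le u\}\,du$, and $\|I_{f,u}\|\lesssim1/u$ by \eqref{bounded}. Therefore, in operator norm,
\begin{equation}\label{GI}
G_{f,\delta}=\int_\delta^1I_{f,u}\frac{du}u+O(1).
\end{equation}
This gives the assertions about $G_{f,\delta}$.
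\end{proof}

\begin{lemma}\label{lem:compact}
Let $A_T=G_{f_T,\delta_T}/\log(1/\delta_T)$ with $\delta_T\to0$, or let $A_T=I_k$. If $g_T\to0$ weakly and $A_T(g_T)\to0$, then $\|g_T\|\to0$. Moreover $\ker I_k=\R f^0_k$.
\end{lemma}

\begin{proof}
Take a configuration $\{z^*,z_1^*,\dots,z_r^*\}\in\cS_k$ as in (I2), with $z_1^*$ and $z_2^*$ regular. By Lemma \ref{lem:ins}(ii), $q_f\ge c$ near this configuration. Choose small closed intervals $O_1,O_2$ of regular points around $z^*_1,z^*_2$. Next choose a smooth probability density $\varpi$ supported close to $h^0(z_1^*)$. Finally choose $v_0>0$ and intervals $O,O_3,\dots,O_r$ that are neighbourhoods in $\cZ$ of the other points. We take them so small that, for $f$ close to $f^0$,
\[
y\in h(O_1)\qquad\text{and}\qquad v-\nu-h(z)-y-\sum_{s\ge3}h(z_s)\in h(O_2)
\]
whenever $\varpi(y)>0$, $v\in[0,v_0]$, $z\in O$ and $z_s\in O_s$.

Change variables from $(z_1,z_2)$ to $y=h(z_1)$ and $v=X(f_k)$. Apply Jensen's inequality, averaging $y$ with density $\varpi$ and $z_3,\dots,z_r$ uniformly. For every function $F\geq0$ this gives
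\begin{equation}\label{patch}
\E_f\big[X(g)^2F(X(f_k))\one\{n\le\bar n\}\big]\ge c\int_0^{v_0}F(v)\int_O\big(g(z)+\la\Xi_{f,v,z},g\ra\big)^2dz\,dv .
\end{equation}
Here $\la\Xi_{f,v,z},g\ra$ is the average over $z_3,\dots,z_r$ of
\[
\xi_g+\sum_{s\ge3}g(z_s)+\int_{O_1}g\,\varpi(h)\,|h'|+\int_{O_2}g\,\varpi\Big(v-\nu-h(z)-\sum_{s\ge3}h(z_s)-h\Big)|h'| .
\]
The vector $\Xi_{f,v,z}\in H$ is continuous in $(f,v,z)$, with the $C^1$ topology on $f$, and it is continuously differentiable in $z$.

In particular the vectors $\Xi_{f_T,v,z}$ lie in a compact set. So if $g_T\to0$ weakly, then $\sup_{v,z}|\la\Xi_{f_T,v,z},g_T\ra|\to0$. Taking $F(v)=\one\{v>\delta_T\}/v$ in \eqref{patch} gives $\int_Og_T^2\lesssim A_T(g_T)+o(1)$. Taking $f=f^0$ and $F=u^{-1}\one_{(0,u]}$, and letting $u\to0$, gives
\begin{equation}\label{patch0}
I_k(g)\ge c\int_O\big(g(z)+\la\Xi_{f^0,0,z},g\ra\big)^2dz ,
\end{equation}
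and hence the same bound when $A_T=I_k$. Finitely many sets $O$ cover $\cZ$, and $\xi_{g_T}\to0$. This proves the first assertion.

If $I_k(g)=0$, then \eqref{patch0} shows that $g$ has a $C^1$ version. Suppose that $X(g)\neq0$ at some configuration of $\cS_k$. Then $X(g)^2q_{f^0}\ge c$ nearby, and solving $X(f^0_k)=v$ for the lag of a regular point gives $I_k(g)>0$, a contradiction. So $g\in\R f^0_k$ by (I3). Conversely, $I_k(f^0_k)=0$ because $I_{f^0,u}(f_k^0)\le u$.
\end{proof}

It remains to bound $I_k$ below on $(f^0_k)^\perp$. Suppose that unit vectors $g_T\perp f^0_k$ satisfy $I_k(g_T)\to0$. Every weak limit point lies in $\ker I_k\cap(f_k^0)^\perp=\{0\}$, which contradicts Lemma \ref{lem:compact}. This proves Proposition \ref{prop:I}. \qed

\subsection{Proof of Theorem \ref{th:LAN}}

In this proof $\lambda^k=\lambda^k(f^0)$, $d\tilde N^k=dN^k-\lambda^kdt$, and sums over $k$ run over $\cK$.

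We use Rebolledo's theorem \cite[Theorem II.5.1]{ABGK} in the following form. Suppose that the integrands in finitely many integrals against compensated counting processes tend to zero uniformly, in probability. Suppose also that the predictable covariations converge in probability to constants. Then the integrals are asymptotically jointly centred Gaussian, with those covariances.

\emph{Step 1: the statistics.} For $\alpha<1/2$ and $i\sim k$, put
\[
d_i=\min\{\lambda^k,u_TX(b_i)\},\qquad s^k=\sum_{i=(k,l,j)}\gamma_k(l,Aj/J)\frac{d_i}{u_T\lambda^k},
\]
with $0/0=0$. For $\alpha=1/2$, put
\[
u_T=\theta(\log T)^{1/4},\qquad s^k=\one\{\lambda^k>u_T(1+n)\}\,X(\gamma_k)/\lambda^k .
\]
In both cases define $\Delta^\alpha_T(\gamma)=\theta\sum_k\int_0^Ts^k_t\,d\tilde N^k_t$.

We have $\sum_{i\sim k}X(b_i)=n$, and at most $2n$ terms of this sum are nonzero. Hence, in both cases,
\begin{equation}\label{score}
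|s^k|\lesssim\frac{1+n}{\lambda^k\vee u_T},\qquad s^k=\frac{X(\gamma_{T,k})}{\lambda^k}\ \text{ on }\{\lambda^k>u_T(1+n)\},
\end{equation}
where $\gamma_T\to\gamma$ uniformly. Also $\sup_{t\le T}\theta|s_t^k|\to0$ in probability, since $\sup_{t\le T}n_t\le\bar n$ with probability tending to one.

Let $s,s'$ correspond to $(\alpha,\gamma)$ and $(\alpha',\gamma')$ with $\alpha\le\alpha'$, and let $u_T$ be the threshold of $s$. By \eqref{score}, $|s^ks'^k|\lambda^k\lesssim(1+n)^2\one\{\lambda^k>0\}/(\lambda^k\vee u_T)$. By Lemma \ref{lem:margin}, this bound has second moment $O(1/u_T)$, and the event $\{\lambda^k\le u_T(1+n)\}$ contributes $O(1)$ to its mean. Lemma \ref{lem:strong} then gives
\[
\E_0[s^ks'^k\lambda^k]=(\alpha I_k(\gamma_k,\gamma_k')+o(1))\log T .
\]
By Lemma \ref{lem:erg}(iii), the variance of $\theta^2\int_0^Ts^ks'^k\lambda^kdt$ is $O(\theta^4T\log T/u_T)=o(1)$. Joint asymptotic normality follows.

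By Lemma \ref{lem:erg}(ii), we may from now on give the initial window the law $\pi_{f^0}$ under every parameter. This changes the likelihood ratios by $o_{\P_0}(1)$.

\emph{Step 2: proof of (i).} Consider the band $\{|X(f^0_k)|\le u_T(1+n)\}$. By \eqref{band}, the expected number of points of $N^k$ born in the band is $O(Tu_T^2)=o(1)$. The band contributes $O_{\P_0}(T\theta u_T)=o_{\P_0}(1)$ to the difference of the compensators. Below the band both intensities vanish. Above it their ratio is $1+\theta s^k$, and $\theta|s^k|\lesssim(\log T)^{-1/4}$. The log-likelihood ratio is therefore
\[
\Delta_T^{1/2}(\phi)-\Big(\frac12+o(1)\Big)\theta^2\sum_k\int_0^T(s^k)^2dN^k+o_{\P_0}(1).
\]
The martingale $\theta^2\int(s^k)^2d\tilde N^k$ has variance $o(1)$, so Step 1 gives (i).

\emph{Step 3: proof of (iii).} Put $M=J\theta/u_T$. Since $\beta>1$ and $\alpha_\beta<\alpha<1/2$, each of
\begin{equation}\label{small}
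\theta/u_T,\qquad 1/M,\qquad Tu_T^2/J,\qquad Ju_T,\qquad u_T^2/\theta
\end{equation}
is $O(T^{-c})$. By (F), $\psi(f)-\psi(f^0)=-u_T\sum_k\sum_{i\sim k}B_i\la a_k,b_i\ra+O(u_T^2)$. The first term has mean $-\theta(\la a,\gamma\ra+o(1))$. Since $\sum_{i\sim k}\la a_k,b_i\ra^2\lesssim1/J$, its variance is $O(u_T\theta/J)=O(\theta^2/M)$. This proves (iii).

\emph{Step 4: the overlap matrix.} Given $B$, the intensity of $N^k$ is $\lambda^k-D^k(B)$, where
\begin{equation}\label{deficit}
D^k(B)=\min\Big\{\lambda^k,\ u_T\sum_{i\sim k}B_iX(b_i)\Big\}\le\sum_{i\sim k}B_id_i .
\end{equation}
Equality holds when $\lambda^k>u_T(1+n)$. Define $R_{ii'}(t)=\int_0^td_id_{i'}/\lambda^k$ if $i\sim k$ and $i'\sim k$, and $R_{ii'}=0$ otherwise. Put $r=\E_0R(T)$. We have $\theta s^k=\sum_{i\sim k}p_id_i/\lambda^k$, so Step 1 gives
\[
p^\top rp\to\sigma^2:=\alpha I(\gamma).
\]
By Lemma \ref{lem:margin} and \eqref{bounded}, the row sums of $r$ satisfy
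\begin{equation}\label{rows}
\sum_{i'}r_{ii'}\lesssim Tu_T^2\,\E_0\Big[\frac{(1+n)X(b_i)\one\{\lambda^k>0\}}{\lambda^k\vee u_T}\Big]\lesssim\frac{Tu_T^2\log T}J\to0 .
\end{equation}

Let $N_0=N([-A,1])$. The entries of $R(1)$ are nonnegative and at most $Cu_TN_0/J$. Their sum has mean $O(u_T^2\log T)$. The squared Hilbert--Schmidt norm is at most the largest entry times the sum of the entries. The event $N_0>\bar n$ has probability smaller than any power of $T$. Hence $\E_0\|R(1)\|_{HS}^2\lesssim u_T^3\log^3T/J$. Lemma \ref{lem:erg}(iii) and \eqref{small} give
\begin{equation}\label{HS}
(M\log T)^2\,\E_0\|R(T)-r\|_{HS}^2\lesssim Ju_T\log^5T\to0 .
\end{equation}
Let $R'$ and $r'$ be defined like $R(T)$ and $r$, with the integrals restricted to $\{\lambda^k\le u_T(1+n)\}$. The bound \eqref{HS} also holds for $R'-r'$, and $p^\top r'p=O(\theta^2T)\to0$ by Step 1.

\emph{Step 5: the second moment.} Let
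\[
\tau=T\wedge\inf\big\{t:\|(R(t)-r)_+\|_{HS}\ge1/(M\log T)\big\},
\]
where the positive part is taken entrywise. The entries of $R(t)$ are continuous and nondecreasing, so $\P_0(\tau<T)\to0$ by \eqref{HS}.

Since $0\le D^k(B)\le\lambda^k$, the law of the process given $B$ is absolutely continuous with respect to $\P_0$. Let $Z_t(B)$ be its density process, and let $Z_t$ be the average of $Z_t(B)$ over $B$. The product formula for point process likelihoods shows that
\[
Z_t(B)Z_t(B')\exp\Big(-\sum_k\int_0^t\frac{D^k(B)D^k(B')}{\lambda^k}\Big)
\]
is the likelihood ratio of the intensities $(\lambda^k-D^k(B))(\lambda^k-D^k(B'))/\lambda^k$. It is thus a nonnegative local martingale starting from one. Write $|B|=\sum_iB_i$. By \eqref{deficit} and the definition of $\tau$,
\[
\E_0[Z_\tau(B)Z_\tau(B')]\le\exp\Big(B^\top rB'+\frac{|B|+|B'|}{2M\log T}\Big).
\]

Average this over $B'$ and then over $B$, using $\E e^{yB_i}\le\exp(p_i(e^y-1))$. By \eqref{rows}, all the coefficients $y$ that occur are nonnegative and uniformly $o(1)$, so $e^y-1=(1+o(1))y$. Since $\sum_ip_i\lesssim M$, we obtain
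\begin{equation}\label{second}
\E_0Z_\tau^2\le\exp\big((1+o(1))\,p^\top rp+o(1)\big)\to e^{\sigma^2}.
\end{equation}
Write $\Q=\Q_\gamma^\alpha$. By the Cauchy--Schwarz inequality, $\Q(\tau<T)=\E_0[Z_\tau\one\{\tau<T\}]\to0$. For any event $E$ we have $\Q(E)\le\Q(\tau<T)+(\E_0Z_\tau^2\,\P_0(E))^{1/2}$. Hence $\Q$ is contiguous to $\P_0$.

\emph{Step 6: the law of $\Delta^\alpha_T(\gamma)$ under $\Q$.} We work under the joint law of $(B,N)$ and write
\[
\Delta_T^\alpha(\gamma)=\theta\sum_k\int_0^Ts^k\big(dN^k-(\lambda^k-D^k(B))dt\big)-\Theta,\qquad\Theta=\theta\sum_k\int_0^Ts^kD^k(B)\,dt .
\]
By \eqref{deficit}, $p^\top(R(T)-R')B\le\Theta\le p^\top R(T)B$. The Euclidean norms of $p$ and $B$ are $O_\P(\sqrt M)$. By \eqref{HS} and contiguity, we may therefore replace $R(T)$ and $R'$ by $r$ and $r'$, with an error $o_\P(1)$.

The nonnegative variable $p^\top r'B$ has mean $o(1)$. The variable $p^\top rB$ has mean $p^\top rp$, and its variance is at most $\sum_ip_i(rp)_i^2=o(1)$ by \eqref{rows}. Thus $\Theta\to\sigma^2$ in probability. The martingale term has predictable variation $p^\top R(T)p+O(\Theta\sup_{k,t}\theta s^k_t)$, which tends to $\sigma^2$ in probability. Hence $\Delta_T^\alpha(\gamma)\overset d\to\cN(-\sigma^2,\sigma^2)$ under $\Q$.

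\emph{Step 7: proof of (ii).} Let $(Z,\Delta)$ be a weak limit point of $(Z_\tau,\Delta^\alpha_T(\gamma))$ under $\P_0$. By \eqref{second}, $Z_\tau$ is uniformly integrable and $\E Z^2\le e^{\sigma^2}$. For bounded continuous $F$,
\[
\E_\Q F(\Delta_T^\alpha(\gamma))=\E_0[Z_\tau F(\Delta^\alpha_T(\gamma))]+o(1)\to\E[ZF(\Delta)].
\]
Since $\Delta\sim\cN(0,\sigma^2)$, Step 6 gives $\E[Z\mid\Delta]=\exp(-\Delta-\sigma^2/2)$. This conditional expectation already has second moment $e^{\sigma^2}$. Therefore $Z=\exp(-\Delta-\sigma^2/2)$ almost surely. As $Z_T=Z_\tau$ with probability tending to one, (ii) follows. \qed

\section{Proofs of Section \ref{sec:main}}\label{sec:p3}

\subsection{Proof of Theorem \ref{th:upper}}

Write $f=f_T$, $\lambda^k=\lambda^k(f)$ and $\Lambda=\log(1/\delta)\sim\alpha_\beta\log T$. By Lemma \ref{lem:erg}(i), the data up to $T_0$ and the data after $2T_0-A$ are independent up to an error $o(1)$ in total variation. By Lemma \ref{lem:pilot}, it is thus enough to treat an arbitrary deterministic sequence $\hat f$ with $\|\hat f-f\|_\infty\le\varepsilon_T\log^2T$.

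\emph{Step 1: the weights.} On $\{n\le\bar n\}$ we have $|X(\hat f_k)-X(f_k)|\le2\delta/\log T$. Hence
\begin{equation}\label{linear}
\lambda^k=X(f_k)\qquad\text{and}\qquad w^k\lambda^k=1+o(1)\qquad\text{uniformly on }\{w^k>0\}.
\end{equation}
Let $G_k=\E_f\hat G_k$. On configurations with at most one point, $w^k$ and $q_f$ are bounded below. Therefore
\begin{equation}\label{coer}
G_k(g)\ge c\Big(\xi_g^2+\int_\cZ(\xi_g+g(z))^2dz\Big)\ge c'\|g\|^2 .
\end{equation}
The same argument applies to $\Gamma_k$.

Let $k\in\cK$. Then $(1-o(1))G_{f,2\delta}\le G_k\le(1+o(1))G_{f,\delta/2}$, so $\|G_k-G_{f,\delta}\|=o(\Lambda)$ by \eqref{GI}. Thus Lemmas \ref{lem:strong} and \ref{lem:compact} apply to $A_T=G_k/\Lambda$.

Let $k\notin\cK$. Then $w^k$ is bounded and converges pointwise to $1/\lambda^k(f^0)$. By \eqref{bounded}, Lemma \ref{lem:erg}(i)--(ii) and the Cauchy--Schwarz inequality, $G_k$ is bounded and $G_k\phi\to\Gamma_k\phi$ for bounded $\phi$. Hence $G_k\to\Gamma_k$ strongly.

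\emph{Step 2: a linear expansion.} Fix $k$ and give $\mathbb S$ the inner product $G_k$, with norm $|\cdot|$. Let $\hat H$ be the operator of $\hat G_k$ in this inner product, so that $\E_f\hat H=\mathrm{Id}$. It is an average of $T'$ time shifts of the nonnegative operator $H_0$ associated with the form $\int_0^1w_t^kX_t(g)^2dt$.

By \eqref{coer}, $\|H_0\|\lesssim(1+N_0)^2/\delta$, where $N_0=N([-A,1])$. We also have $\|H_0\|_{HS}^2\le\|H_0\|\operatorname{tr}H_0$ and $|H_0g|^2\le\|H_0\|\,G_k(g,H_0g)$. Truncate $N_0$ at $\bar n$ and apply Lemma \ref{lem:erg}(iii). For deterministic $g\in\mathbb S$ this gives
\begin{equation}\label{gram}
\E_f\|\hat H-\mathrm{Id}\|_{HS}^2\lesssim\frac{\dim\mathbb S}{T\varepsilon_T}\to0,\qquad\E_f|(\hat H-\mathrm{Id})g|^2\lesssim\frac{|g|^2}{T\varepsilon_T}.
\end{equation}

For $\phi\in H$ in a bounded subset of $C^\beta$, let $\bar\phi\in\mathbb S$ be an approximation with $\|\phi-\bar\phi\|_\infty\lesssim T^{-\beta/2}$. Define linear forms on $\mathbb S$, identified with vectors through $G_k$, by
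\[
Z_k(g)=\frac1{T'}\int_{2T_0}^Tw^k_tX_t(g)(dN^k_t-\lambda_t^kdt),\qquad E_k(g)=\hat G_k(f_k-\bar f_k,g).
\]
By \eqref{linear}, $\hat H(\tilde f_k-\bar f_k)=Z_k+E_k$ and $\E_f|Z_k|^2\lesssim\dim\mathbb S/T$. Also $|E_k|^2\le\|\hat H\|\,\hat G_k(f_k-\bar f_k)=O_\P(\Lambda T^{-\beta})$.

Let $g_k\in\mathbb S$ satisfy $G_k(g_k,\cdot)=\la\hat a_k,\cdot\ra$ on $\mathbb S$, and put
\[
v_k=G_k(g_k)=\sup_{g\in\mathbb S}\{2\la\hat a_k,g\ra-G_k(g)\},\qquad v=\sum_kv_k .
\]
Then
\[
\la\hat a_k,\tilde f_k-\bar f_k\ra=Z_k(g_k)+G_k\big((\mathrm{Id}-\hat H)g_k,\hat H^{-1}Z_k\big)+G_k(g_k,\hat H^{-1}E_k).
\]
By \eqref{gram} and $\beta>1$, the last two terms are $o_\P(\sqrt{v_k/T})$. By (F), $\hat\psi_T-\psi(f)=\la\hat a,\tilde f-f\ra+O(\varepsilon_T^2\log^4T)$. Both this remainder and $\|f-\bar f\|_\infty$ are $o(\theta)$. We conclude that
\begin{equation}\label{expansion}
\hat\psi_T-\psi(f)=\sum_kZ_k(g_k)+o_\P\big(\sqrt{v/T}+\theta\big),\qquad T\hat v_T=(1+o_\P(1))\,v .
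\end{equation}

\emph{Step 3: an upper bound on $v$.} We use the following observation. If uniformly bounded nonnegative operators $A_T$ converge strongly to $A_\infty$, and $g_T\to g$ weakly, then
\begin{equation}\label{liminf}
A_T(g_T)\ge2A_T(g_T,g)-A_T(g)\to A_\infty(g).
\end{equation}

For $k\notin\cK$, \eqref{coer} gives $v_k\lesssim\|\hat a_k\|^2$ and shows that the maximisers $g_k$ are bounded. Hence $\limsup v_k\le\la a_k,\Gamma_k^{-1}a_k\ra$ by \eqref{liminf}.

Let $k\in\cK$, and define $\chi_T\in H$ by
\[
\la\chi_T,g\ra=G_k(\hat f_k,g)=\E_f[X(g)\one\{w^k>0\}].
\]
We have $\P_0(X(f_k^0)=0)=0$ by Lemma \ref{lem:margin}. So \eqref{bounded} and Lemma \ref{lem:erg}(ii) give $\chi_T\to\chi$ in $H$, where $\la\chi,g\ra=\E_0[X(g)\one\{X(f^0_k)>0\}]$. In particular $G_k(\hat f_k)\to\la\chi,f^0_k\ra=\mu_k>0$. The decomposition $H=\R\hat f_k\oplus\chi_T^\perp$ is orthogonal for $G_k$, so
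\begin{equation}\label{split}
v_k\le\frac{\la\hat a_k,\hat f_k\ra^2}{\mu_k+o(1)}+\frac1\Lambda\sup_{g\perp\chi_T}\{2\la\hat a_k,g\ra-A_T(g)\}.
\end{equation}

For large $T$ we have $A_T(g)\ge c\|g\|^2$ on $\chi_T^\perp$. Otherwise, along a subsequence, there are unit vectors $g_T\perp\chi_T$ that converge weakly and satisfy $A_T(g_T)\to0$. By \eqref{liminf} their limit lies in $\R f_k^0\cap\chi^\perp=\{0\}$, which contradicts Lemma \ref{lem:compact}.

The supremum in \eqref{split} and its maximisers are therefore bounded. If $\psi$ is fast, \eqref{liminf} shows that the upper limit of the supremum is at most $I_k(g_k^*)$. In that case (F) also gives $\la\hat a_k,\hat f_k\ra=O(\log^{-3}T)$ for $k\in\cK$, and $\|\hat a_k\|=O(\log^{-3}T)$ for $k\notin\cK$.

Put $(c_T,V_*)=(1,V)$ if $\psi$ is slow, and $(c_T,V_*)=(\Lambda,W)$ if it is fast. We have shown that $\limsup c_Tv\le V_*$.

\emph{Step 4: conclusion.} For $\phi\in H^K$ of class $C^\beta$,
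\begin{equation}\label{approx}
c_T\sum_kG_k(g_k-\bar\phi_k/c_T)=c_Tv-2\la\hat a,\bar\phi\ra+\sum_kG_k(\bar\phi_k)/c_T .
\end{equation}
If $\psi$ is fast, take a smooth $\phi\in\cC$ close to $g^*$. If it is slow, take $\phi_k$ smooth and close to $\Gamma_k^{-1}a_k$ for $k\notin\cK$, and take $\phi_k=\la a_k,f^0_k\ra f_k^0/\mu_k$ for $k\in\cK$. For the latter choice, note that $G_k(\bar f^0_k)\to\mu_k$, because $G_k(\bar f_k^0-\hat f_k)\lesssim\Lambda\log^{-6}T$.

In both regimes $\la\hat a,\bar\phi\ra$ and $\sum_kG_k(\bar\phi_k)/c_T$ converge, and their limits can be made arbitrarily close to $V_*$ by the choice of $\phi$. The left side of \eqref{approx} is nonnegative, so Step 3 gives $c_Tv\to V_*$. It follows that the limit of \eqref{approx} can be made arbitrarily small. By \eqref{linear}, this limit is the asymptotic variance of
\[
\sqrt{Tc_T}\sum_kZ_k(g_k)-\sqrt{T/c_T}\sum_kZ_k(\bar\phi_k).
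\]

The second martingale has integrands $O(\bar n/(\delta\sqrt T))=o(1)$. By \eqref{linear} and \eqref{gram}, its predictable variation is $(1+o_\P(1))\sum_kG_k(\bar\phi_k)/c_T$. It is therefore asymptotically normal, with variance arbitrarily close to $V_*$. Hence $\sqrt{Tc_T}\sum_kZ_k(g_k)\overset d\to\cN(0,V_*)$. The theorem follows from \eqref{expansion} and $\Lambda\sim\alpha_\beta\log T$, since $1/\alpha_\beta=2+1/\beta$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Theorem \ref{th:upper} gives the upper bound on the minimax risk. We prove the lower bounds.

\emph{Slow functionals.} Consider the submodel $f^0+\zeta\phi/\sqrt T$, $\zeta\in\R$, where $\phi_k=c_kf^0_k$ for $k\in\cK$ and $\phi_k$ is smooth for $k\notin\cK$. For fixed $\zeta$ it lies in $\cU_T^\beta$ eventually. For $k\in\cK$ the intensity is multiplied by $1+\zeta c_k/\sqrt T$. For $k\notin\cK$, on $\{n\le\bar n\}$, it is multiplied by $1+\zeta X(\phi_k)/(\sqrt T\lambda^k)$, where $\lambda^k\ge\nu^0_k$.

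A Taylor expansion, the ergodic theorem and Rebolledo's theorem give the LAN property, with information $\sum_{k\in\cK}c_k^2\mu_k+\sum_{k\notin\cK}\Gamma_k(\phi_k)$. The supremum over $\phi$ of $\la a,\phi\ra^2$ divided by this information is $V$. Both claims follow from the H\'ajek--Le Cam convolution and minimax theorems for LAN families \cite[Chapter II]{IH}.

\emph{Fast functionals: the minimax bound.} Fix $\alpha\in(\alpha_\beta,1/2)$, a nonzero $\phi\in\cC$ and $\zeta_0>0$. For $|\zeta|\le\zeta_0$, put $\gamma_\zeta=\zeta_0|\phi|-\zeta\phi\in\cC_+$. By Theorem \ref{th:LAN}(ii) and Le Cam's third lemma,
\[
\log\frac{d\Q^\alpha_{\gamma_\zeta}}{d\Q^\alpha_{\gamma_0}}=\zeta\big(\Delta_T^\alpha(\phi)+\alpha I(\gamma_0,\phi)\big)-\frac{\zeta^2}2\alpha I(\phi)+o_\P(1),
\]
and the coefficient of $\zeta$ is asymptotically $\cN(0,\alpha I(\phi))$ under $\Q^\alpha_{\gamma_0}$. These experiments thus converge to the Gaussian experiment $\{\cN(\zeta,1/(\alpha I(\phi))):|\zeta|\le\zeta_0\}$.

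The maximal risk over $\cU_T^\beta$ is at least the average risk under each $\Pi^\alpha_{\gamma_\zeta}$. The loss is uniformly continuous. So by Theorem \ref{th:LAN}(iii), in these averages $\kappa_T(\psi(f)-\psi(f^0))$ may be replaced by $\zeta\la a,\phi\ra-\la a,\gamma_0\ra$.

By Le Cam's asymptotic minimax theorem \cite[Section 7.4]{LeCam}, the lower limit of the minimax risks of convergent experiments is at least the minimax risk of the limit experiment. As $\zeta_0\to\infty$, the minimax risk of the Gaussian experiment tends to
\[
\int\ell\,d\cN\Big(0,\frac{\la a,\phi\ra^2}{\alpha I(\phi)}\Big).
\]
Now let $\phi\to g^*$ and $\alpha\downarrow\alpha_\beta$.

\emph{Fast functionals: the convolution property.} Let $\tilde\psi_T$ be $\beta$-regular and put $Y_T=\kappa_T(\tilde\psi_T-\psi(f^0))$. Along a subsequence, $Y_T$ converges under $\P_0$ to some $Y$, jointly with $\Delta_T^\alpha(\phi_+)$ and $\Delta_T^\alpha(\phi_-)$. Let $\gamma=\zeta_1\phi_++\zeta_2\phi_-$ with $\zeta_1,\zeta_2\ge0$. By regularity and Theorem \ref{th:LAN}(iii), $Y_T+\la a,\gamma\ra$ converges in law to $Y$ under $\Q^\alpha_\gamma$. Theorem \ref{th:LAN}(ii) then gives
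\[
\E\exp\Big(\mathrm it(Y+\la a,\gamma\ra)-\Delta^\alpha(\gamma)-\frac\alpha2I(\gamma)\Big)=\E e^{\mathrm itY},\qquad t\in\R .
\]
The left side is entire in $(\zeta_1,\zeta_2)$, so the identity extends to complex values. Taking $\zeta_1=-\zeta_2=\mathrm it\la a,\phi\ra/(\alpha I(\phi))$ gives
\begin{equation}\label{conv}
\E e^{\mathrm itY}=\exp\Big(-\frac{t^2\la a,\phi\ra^2}{2\alpha I(\phi)}\Big)\,\E e^{\mathrm it(Y-Y^{\alpha,\phi})},\qquad Y^{\alpha,\phi}=\frac{\la a,\phi\ra}{\alpha I(\phi)}\Delta^\alpha(\phi).
\end{equation}
Let $\phi\to g^*$ and $\alpha\downarrow\alpha_\beta$. By L\'evy's continuity theorem, $e^{t^2V_\beta/2}\,\E e^{\mathrm itY}$ is a characteristic function. \qed

\subsection{Proofs of Theorem \ref{th:adapt} and Corollary \ref{cor:bvm}}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
In the classically efficient case, put $\alpha'=\alpha_j=1/2$. In the other case, put $\alpha'=\alpha_{\beta'}$ and take $\alpha_j\downarrow\alpha'$, with the statistics $\Delta_T^{\alpha_j}$ built from $\beta'$. Step 1 of the proof of Theorem \ref{th:LAN} uses only \eqref{score}, so joint normality also holds for statistics built from different smoothness indices.

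Take smooth $\phi_j\in\cC$ with $\phi_j\to g^*$. Fix $\alpha\in(\alpha_\beta,\alpha')$ and $\gamma\in\cC_+$. From any subsequence, extract one along which $Y_T$ and the countably many statistics involved converge jointly under $\P_0$.

Identity \eqref{conv} holds for each pair $(\alpha_j,\phi_j)$. In the classically efficient case it follows in the same way from Theorem \ref{th:LAN}(i). Since $Y\sim\cN(0,W/\alpha')$, it shows that $Y-Y^{\alpha_j,\phi_j}\to0$ in $L_2$. Hence $(Y,\Delta^\alpha(\gamma))$ is Gaussian, with covariance
\[
\lim_j\frac{\la a,\phi_j\ra}{\alpha_jI(\phi_j)}\,\alpha I(\phi_j,\gamma)=\frac\alpha{\alpha'}\la a,\gamma\ra .
\]
Now draw $f$ from $\Pi_\gamma^\alpha$ and $N$ from $\P_f$. Le Cam's third lemma and Theorem \ref{th:LAN} give
\begin{equation}\label{bias}
\kappa_T(\tilde\psi_T-\psi(f))\overset d\to\cN\Big(\Big(1-\frac\alpha{\alpha'}\Big)\la a,\gamma\ra,\ \frac W{\alpha'}\Big).
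\end{equation}
The cone $\cC_+$ spans $\cC$, so by \eqref{W} we can make $|\la a,\gamma\ra|$ arbitrarily large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bvm}]
(i) Take $\ell(x)=x^2\wedge1$ and $\mathcal R_T(f)=\E_f\ell(\theta^{-1}(\tilde\psi_T-\psi(f)))$. By Lemma \ref{lem:erg}(ii), $\mathcal R_T$ is continuous on the open set $\mathcal F_R\cap(\R^K\times(C^\beta)^{K^2})$. For rational $y$ and integer $j$, the set
\[
F_{y,j}=\{f:\mathcal R_T(f)\le y\text{ for all }T\ge j\}
\]
is therefore relatively closed. A parameter $f$ as in (i) belongs to some $F_{y,j}$ with $y<\int\ell\,d\cN(0,V_\beta(f))$. It is not an interior point of this set, by Theorem \ref{th:lower} applied at $f$ with $R_0$ small. So it lies in the countable union of the boundaries of the sets $F_{y,j}$, and these boundaries are nowhere dense.

(ii) Wherever the classical BvM property holds, the posterior median is within $o_\P(\theta)$ of the centring. By contiguity it is classically efficient there. The first claim follows from (i).

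If the property holds at $f^0$, the credible interval contains the median and has length at most $C\theta$ with $\P_0$-probability tending to one. By contiguity the same is true, with the same $C$, under each $\Q^\alpha_\gamma$. The second claim follows from \eqref{bias}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

We drop the superscript $0$. Fix $z=(l,x)$, and put $s=\nu_k+h_{l,k}(x)\ge d$ and $r=\lfloor s/d\rfloor\geq1$. For small $\eta$, place a burst of $r$ points of type $k$ at distinct lags in $(0,\eta)$. They contribute slightly more than $-rd$ to $X(f_k)$. Since $0\le s-rd<d$, one further point $(k,x^*)$ with $x^*\in(0,x_0)$ makes $X(f_k)=0$. The lag $x^*$ stays away from zero as $\eta\to0$, and by moving a burst point we ensure that $x^*\neq x$. All the added points are regular. We check feasibility for small $\eta$.

Suppose that $x>0$. The two oldest points are $z$ and $(k,x^*)$, and they are born at positive intensities because $f\in\mathcal F_R$. The $j$-th youngest burst point is born at intensity $jd+o(1)$.

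Suppose that $x=0$. The $j$-th youngest burst point is born at intensity $jd-h_{l,k}(0)+o(1)>0$. The point $z$ is born at intensity $d$ if $l=k$. If $l\neq k$, it is born at intensity at least $\nu_l-(r+1)\|h_{k,l}^-\|_\infty$, which is positive because $r+1\le2+\nu_k/d$. This proves (I2).

Let $g$ be as in (I3), and let $0<x<A$. In the configuration above, move $x$ and adjust one burst lag $x_1$ so as to remain in $\cS_k$. Differentiating the identity $X(g)=0$ gives
\[
g'(l,x)=h_{l,k}'(x)\,g'(k,x_1)/h'_{k,k}(x_1).
\]
Letting $\eta\to0$ gives $g'=c\,h_k'$ on $\cZ$, with $c=g'(k,0)/h'_{k,k}(0)$. So $g-cf_k$ has some constant part $\xi$ and takes a constant value $e_l$ on each $\{l\}\times[0,A]$.

The configuration built for $z=(k,x_0)$ remains in $\cS_k$ when $z$ is removed, so $e_k=0$. It contains only points of type $k$, so $\xi=0$. The configurations built for $l\ne k$ then give $e_l=0$. \qed

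\section{Technical lemmas}\label{sec:tech}

Let $\mathcal B\subset\mathcal F_R$ be a sup-norm ball around $f^0$ with a sufficiently small radius $r_0$. The first two lemmas do not use Assumptions (I) and (F).

\subsection{Ergodicity}

\begin{lemma}\label{lem:erg}
The following holds uniformly over $f,f'\in\mathcal B$.
\begin{enumerate}
\item[(i)] $\E_fe^{cn}\le C$ and $\pi_f(\{\emptyset\})\ge c$. The process $(\omega_t)$ is absolutely regular, with mixing coefficients at most $Ce^{-ct}$.
\item[(ii)] $\|\pi_f-\pi_{f'}\|_{TV}\to0$ as $\|f-f'\|_\infty\to0$. The same holds for the laws on $[-A,T]$, for fixed $T$.
\item[(iii)] Let $F_0$ be a function of $N$ restricted to $[-A,1]$, with values in a Hilbert space, such that $\|F_0\|\le T^p(1+N([-A,1]))^p$. Let $F_j$ be its time shifts. Then, for every $p'$,
\[
\E_f\Big\|\sum_{j<t}(F_j-\E_fF_0)\Big\|^2\le C_{p,p'}\big(T\log T\ \E_f\|F_0\|^2+T^{-p'}\big),\qquad t\le T .
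\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar h_{l,k}=(h^0_{l,k})^++2r_0$. For small $r_0$, the Perron--Frobenius theorem gives $v\in(0,\infty)^K$ and $\vartheta<1$ with $\sum_kv_k\int\bar h_{l,k}\le\vartheta v_l$. Scale $v$ so that $e^{\vartheta v_k}-1\le v_k$ for all $k$, and put
\[
U(\omega)=\sum_{(l,x)\in\omega}\sum_kv_k\int_x^A\bar h_{l,k}\le Cn .
\]
The window is a Markov process. Between events, $U$ decreases at rate at least $\sum_kv_k(\lambda^k-\nu_k+r_0n)$. An event of type $k$ increases $U$ by at most $\vartheta v_k$. The generator $\mathcal A$ therefore satisfies
\begin{equation}\label{drift}
\mathcal Ae^U\le e^U\sum_kv_k(\nu_k-r_0n)\le-e^U+C .
\end{equation}
Starting from $\omega$, no event occurs during a time $A$ with probability at least $e^{-C(1+U(\omega))}$, and the window is then empty.

Harris' theorem \cite{HaMa} states that a geometric drift condition, together with a uniform minorisation on a sufficiently large level set of the drift function, implies geometric ergodicity, with constants depending only on these two conditions. We apply it to the window at times in $A\mathbb N$. It gives $\pi_f(e^U)\le C$, and shows that the law at time $t$ starting from $\omega$ is within $Ce^{U(\omega)-ct}$ of $\pi_f$ in total variation. Since $n_t\lesssim U(\omega_t)+U(\omega_{t-A/2})$, (i) follows.

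For (ii), start processes with parameters $f$ and $f'$ from a common window with law $\pi_f$. They can be coupled so that they first disagree at rate at most $K(1+n_t)\|f-f'\|_\infty$. Their laws up to time $t$ are then within $Ct\|f-f'\|_\infty$ of each other. Thus $\|\pi_f-\pi_{f'}\|_{TV}\lesssim t\|f-f'\|_\infty+e^{-ct}$ for all $t$, and both claims follow.

For (iii), bound the covariances at lags up to $C'\log T$ by $\E_f\|F_0\|^2$. At a larger lag $j$, the law of $(F_0,F_j)$ is within $Ce^{-cj}$ of the product law in total variation. By the Cauchy--Schwarz inequality the covariance is then $O(T^{2p}e^{-cj/2})$. Take $C'$ large.
\end{proof}

\subsection{The law of the window}

The reference measure on configurations is $\sum_{n\ge0}dz_1\cdots dz_n/n!$. Given $\omega_{-A}=\omega'$, the window $\omega_0$ has density
\[
\mathcal L_f(\omega\mid\omega')=\prod_{(l,x)\in\omega}\lambda^l_{-x}(f)\ \exp\Big(-\sum_k\int_{-A}^0\lambda^k_t(f)\,dt\Big).
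\]
Hence $q_f(\omega)=\int\mathcal L_f(\omega\mid\omega')\,\pi_f(d\omega')$. The next lemma takes the place of the Palm calculus of \cite{DR}, and needs no cluster representation.

\begin{lemma}\label{lem:ins}
\begin{enumerate}
\item[(i)] For $f\in\mathcal B$ and $j\ge1$ there is a measure $Q_{f,j}$ on configurations, with $\int(1+n)^pdQ_{f,j}\le C_{j,p}$ for all $p$, such that for all $F\ge0$,
\[
\E_f\sum_{\substack{z_1,\dots,z_j\in\omega\\ \text{distinct}}}F\big(z_1,\dots,z_j;\omega\setminus\{z_1,\dots,z_j\}\big)\le\iint F(z_1,\dots,z_j;\omega)\,dz_1\cdots dz_j\,Q_{f,j}(d\omega).
\]
\item[(ii)] For each fixed $n$, $q_f$ is bounded uniformly over $\mathcal B$. If $f\to f^0$ uniformly, and $\omega$ tends to a configuration $\omega^*$ with distinct lags in $(0,A)$, then $q_f(\omega)\to q_{f^0}(\omega^*)$. Near a feasible configuration, $q_f\ge c$ for all $f$ close to $f^0$.
\end{enumerate}
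\end{lemma}

\begin{proof}
(i) The left side equals $\iint F(z;\omega)\,q_f(\omega\cup z)\,dz\,d\omega$, where $z=(z_1,\dots,z_j)$. Let $f^+$ be obtained from $f$ by adding $j\|h\|_\infty$ to every background rate. At all times, the intensities of $\omega\cup z$ under $f$ lie between $\lambda^+-2j\|h\|_\infty$ and $\lambda^+$, where $\lambda^+$ denotes the intensities of $\omega$ under $f^+$. If $n'$ is the size of $\omega'$, it follows that
\[
\mathcal L_f(\omega\cup z\mid\omega')\le C_j(1+n+n')^j\,\mathcal L_{f^+}(\omega\mid\omega').
\]
Let $Q_{f,j}$ have as density the integral of the right side against $\pi_f(d\omega')$. Inequality \eqref{drift} also holds for $f^+$, with a larger constant, and this gives the moment bounds.

(ii) We have $\mathcal L_f(\omega\mid\omega')\le(C(1+n+n'))^n$. For $\pi_{f^0}$-almost every $\omega'$, no point of $\omega'$ is at time distance exactly $A$ from a point of $\omega^*$. For such $\omega'$, $\mathcal L_f(\omega\mid\omega')\to\mathcal L_{f^0}(\omega^*\mid\omega')$. Boundedness and continuity follow from Lemma \ref{lem:erg}(i)--(ii). The lower bound follows from $q_f(\omega)\ge\pi_f(\{\emptyset\})\mathcal L_f(\omega\mid\emptyset)$.
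\end{proof}

Taking $j=1$ gives, uniformly over $\mathcal B$,
\begin{equation}\label{bounded}
\E_f\Big[(1+n)^p\sum_{z\in\omega}|g(z)|\Big]\le C_p\|g\|_{L_1},\qquad\E_f[(1+n)^pX(g)^2]\le C_p\|g\|^2 .
\end{equation}

\begin{lemma}\label{lem:margin}
Let $k\in\cK$. For $T$ large, $f\in\cU_T^\beta$ and $u>0$,
\[
\E_f\Big[(1+n)^p\Big(|\xi_g|+\sum_{z\in\omega}|g(z)|\Big)\one\{|X(f_k)|\le u,\ n\le\bar n\}\Big]\le C_p\,u\,(|\xi_g|+\|g\|_{L_1}).
\]
For $f=f^0$ the restriction $n\le\bar n$ may be dropped, and
\begin{equation}\label{band}
\E_0\big[(1+n)^p\one\{|X(f^0_k)|\le u(1+n)\}\big]\le C_p\,u .
\end{equation}
\end{lemma}

\begin{proof}
Put $m=1$ in case (a) of (I1) and $m=3$ in case (b). Let $u_0=(\nu^0_k-m\|(h_k^0)^-\|_\infty)/3>0$. For $u>u_0$ the bound follows from \eqref{bounded}, so let $u\le u_0$. On the event considered, $|X(f_k)-X(f^0_k)|\le(1+\bar n)\log^{-3}T\le u_0$. Hence $X(f_k^0)\le2u_0$, and $\omega$ has at least $m+1$ points in $\cD_k$.

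Consider the image under $h_k$ of Lebesgue measure on $\cD_k$. In case (a), $h_k'\ge c$ on $\cD_k$, which consists of at most one interval per type. So the image has a bounded density $\varphi$. In case (b), $\cD_k$ is covered by finitely many fixed intervals, on each of which $|h_k'|\ge c$ or $|h_k''|\ge c$. On each of them the image density is at most $C|y-y_0|^{-1/2}$ for some $y_0$, so the density $\varphi$ is bounded in $L_{3/2}$. In both cases the $m$-fold convolution $\varphi^{*m}$ is bounded, by Young's inequality.

For each point $z\in\omega$ there are $m$ other points $z_1,\dots,z_m$ in $\cD_k$. Sum over all such choices and apply Lemma \ref{lem:ins}(i) with $j=m+1$. For every $y$,
\[
\int_{\cD_k^m}\one\{|y+h_k(z_1)+\dots+h_k(z_m)|\le u\}\,dz_1\cdots dz_m\le2u\|\varphi^{*m}\|_\infty .
\]
This proves the bound for the function part of $g$. The bound for the constant part follows by taking $g(z)=1$, since $n\ge1$ on the event.

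Finally, apply the bound with exponent $p+3$ and level $u(1+j)$. It shows that the event $\{n=j\}$ contributes at most $Cu(1+j)^{-2}$ to \eqref{band}.
\end{proof}

\subsection{The pilot estimator}

Call an event \emph{isolated} if it is born when the window is empty. Let $\hat\nu_k$ be the number of isolated events of type $k$ in $[0,T_0]$, divided by $\int_0^{T_0}\one\{n_t=0\}\,dt$.

For each $l$, take the first $n_*=\lfloor T/\log^2T\rfloor$ isolated events of type $l$ after time zero. For each of them, record the waiting time to the next event, censored at $A$, and the type of that event. Let $\hat S_l$ be the empirical survival function of the waiting times. Let $\hat p_{l,k}$ be the $L_2$-projection estimator of the sub-density of the uncensored waiting times that end with type $k$. The projection is on piecewise polynomials of degree $\lfloor\beta\rfloor$, with $\lceil(n_*/\log n_*)^{1/(2\beta+1)}\rceil$ equal bins. Put
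\[
\hat h_{l,k}(x)=\hat p_{l,k}(x)/\hat S_l(x-)-\hat\nu_k .
\]
If the records are not complete by time $T_0$, define $\hat f$ arbitrarily.

\begin{lemma}\label{lem:pilot}
$\displaystyle\sup_{f\in\cU_T^\beta}\P_f\big(\|\hat f-f\|_\infty>\varepsilon_T\log^2T\big)\to0$.
\end{lemma}

\begin{proof}
Isolated events of type $k$ have intensity $\nu_k\one\{n_t=0\}$. By Lemma \ref{lem:erg}, $\int_0^{T_0-A}\one\{n_t=0\}\,dt\ge cT_0$ with probability tending to one. Hence $\hat\nu_k-\nu_k=O_\P(T_0^{-1/2})$, and the records are complete with probability tending to one.

Just after an isolated event of type $l$, the window consists of that event alone. Its record is complete before the next isolated event. By the strong Markov property the records for type $l$ are i.i.d., with survival function and sub-densities
\[
S_l(x)=\exp\Big(-\sum_k\int_0^x(\nu_k+h_{l,k})\Big)\ge c,\qquad p_{l,k}=(\nu_k+h_{l,k})S_l .
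\]
No positive part appears here, because $f\in\mathcal F_R$. The functions $p_{l,k}$ are bounded in $C^\beta$.

The projection has bias $O((\log n_*/n_*)^{\alpha_\beta})$ in sup-norm. Bernstein's inequality and a union bound over the coefficients give a stochastic error of the same order. Also $\sup_{x\le A}|\hat S_l(x-)-S_l(x)|=O_\P(n_*^{-1/2})$. Therefore $\|\hat f-f\|_\infty=O_\P(\varepsilon_T\log^{3\alpha_\beta}T)$ uniformly in $f$, and $3\alpha_\beta<2$.
\end{proof}

\end{document}
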